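# ULAM STABILITY FOR APPROXIMATE MINIMA: A SHORT PROOF BY RANK-ONE CHANGES OF VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous convex function, bounded below, on a real normed space. Ernst and Théra proved that the $\varepsilon$-approximate minima of $f$ are Hausdorff upper semicontinuous for every $\varepsilon>0$, under Attouch-Wets perturbations within this class, exactly when all sublevel sets of $f$ have bounded boundary. We give a short, self-contained proof. Instability is produced by composing $f$ with rank-one perturbations of the identity. Stability holds because a bounded barrier confines the approximate minima of nearby functions. Besides convexity and connectedness, the proof uses only the existence of norming functionals.

*Mathematics Subject Classification.* 49J53, 49K40.

*Key words and phrases.* Approximate minima, Attouch-Wets convergence, Hausdorff upper semicontinuity, rank-one operator, Ulam stability.

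## 1. Statement of the problem

Throughout, $(X,\|\cdot\|)$ is a real normed space, not assumed complete, with closed unit ball $B_X$ and dual $X^\star$. The product $X\times\mathbb R$ carries the norm $\|(x,t)\|=\max(\|x\|,|t|)$. We write $\Gamma_b(X)$ for the class of proper lower semicontinuous convex functions $f:X\to\mathbb R\cup\{+\infty\}$ that are bounded below. This class is given the Attouch-Wets topology, recalled in Section 2.

The sublevel sets of $f\in\Gamma_b(X)$ are the closed convex sets $\{f\le t\}$, $t\in\mathbb R$. For $\varepsilon>0$, the $\varepsilon$-approximate minima of $f$ form the nonempty sublevel set
$$\mathfrak A_\varepsilon(f)=\{x\in X:\ f(x)\le \inf_X f+\varepsilon\}.$$

Ernst and Théra [4, Theorem 1] showed that $\mathfrak A_\varepsilon$ is Hausdorff upper semicontinuous at $f\in\Gamma_b(X)$ for every $\varepsilon>0$ if and only if each sublevel set of $f$ has a bounded boundary. The purpose of this note is to prove their theorem, in the same generality, by a simpler argument.

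**1.1. Ulam stability of approximate minima.** Let
$$e(A,D)=\sup_{x\in A}\operatorname{dist}(x,D)$$
be the excess of a set $A$ over a nonempty set $D$, with $e(\emptyset,D)=0$. The Attouch-Wets topology is metrizable [2]. Hence $\mathfrak A_\varepsilon$ is *Hausdorff upper semicontinuous at $f$* precisely when
$$\lim_{n\to\infty}e\big(\mathfrak A_\varepsilon(f_n),\mathfrak A_\varepsilon(f)\big)=0 \tag{1}$$
for every sequence $(f_n)$ in $\Gamma_b(X)$ that Attouch-Wets converges to $f$.

In [4] this property is called Ulam stability, after a question in [8]. It guarantees that approximate solutions of regularized problems lie close to approximate solutions of the original one.

**1.2. Earlier results and the original proof.** The behaviour of sublevel sets and approximate minima of convex functions under Attouch-Wets convergence was studied by Beer and Lucchetti [3] and by Attouch and Wets [1]; see also [7, Theorem 7.69] for the finite-dimensional case. As noted in [4], stability for coercive functions follows from [3].

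The full characterization is due to [4], whose proof is the only earlier one we know. For necessity, it truncates the epigraph of $f$, adjoins a remote point and takes the convex hull. It then shows that these hulls converge [4, Lemma 4], and that their lower-boundary functions are admissible and converge as well [4, Lemma 5]. For sufficiency, it combines a comparison of the Attouch-Wets and Hausdorff topologies [4, Proposition 1] with a sum theorem [2, Theorem 7.4.5] and a convergence theorem for sublevel sets [3, Theorem 3.6].

**1.3. Scope and plan of the note.** None of those results is used below.

For necessity, we take $f_n=f\circ T_n$, where $T_n$ is a rank-one perturbation of the identity. A linear map close to the identity can move a remote point by a fixed amount while hardly moving a given ball. Admissibility and convergence of $(f_n)$ are then immediate, and the infimum does not change. This replaces the construction in [4, Lemmas 4 and 5] and is the main simplification.

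For sufficiency, we do not prove that sublevel sets converge. We show only that a suitable sublevel set of $f_n$ misses one bounded set, the points at distance $\delta$ from $\mathfrak A_\varepsilon(f)$.

Several ingredients are borrowed. The use of points at a controlled distance from a convex set, located by the intermediate value theorem, comes from [4, Lemma 1 and Proposition 1]. Our Lemma 1 is a variant of [4, Lemma 1 and Proposition 3], with a shorter proof. Moving a point towards a Slater point to bring it into a sublevel set is the device behind Robinson's error bound [6]. The preservation of Attouch-Wets convergence by linear operations is also a known theme (see, for instance, [5]); the special case we need is checked directly.

Section 2 contains the one geometric lemma. Section 3 constructs the perturbations and proves the theorem (Theorem 1).

## 2. Points at a fixed distance from a closed convex set

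For $f,g\in\Gamma_b(X)$ and $\rho>0$, put
$$\mathrm d_\rho(f,g)=\max\Big(e\big(\operatorname{epi}f\cap\rho B_{X\times\mathbb R},\operatorname{epi}g\big),\ e\big(\operatorname{epi}g\cap\rho B_{X\times\mathbb R},\operatorname{epi}f\big)\Big).$$
As in [4], a sequence $(f_n)$ *Attouch-Wets converges* to $f$ when $\mathrm d_\rho(f_n,f)\to0$ for every $\rho>0$.

This convergence sees only bounded sets, whereas (1) is a global condition. The two are linked by the sets
$$S_\delta(C)=\{x\in X:\ \operatorname{dist}(x,C)=\delta\}.$$

**Lemma 1.** *Let $C\subset X$ be nonempty, closed and convex, and let $\delta>0$.*

*i) If the boundary $\partial C$ is bounded, then $S_\delta(C)$ is bounded.*

*ii) If $\dim X\ge2$, $C$ is unbounded and $C\ne X$, then $S_\delta(C)$ is unbounded.*

*Proof of Lemma 1:* i) Given $z\in S_\delta(C)$, pick $c\in C$ with $\|z-c\|\le2\delta$. The segment $[c,z]$ joins $C$ to its complement, so it meets $\partial C$. Thus $S_\delta(C)\subset\partial C+2\delta B_X$.

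ii) The function $h=\operatorname{dist}(\cdot,C)$ is continuous and convex. Pick $c\in C$ and $p\notin C$. Then $h(c)=0<h(p)$, so
$$h\big(c+s(p-c)\big)\ge s\,h(p)\qquad\forall s\ge1.$$
Hence, for any $r>0$, the set $\{x:\|x\|>r\}$ contains a point where $h>\delta$. As $C$ is unbounded, it also contains a point where $h=0$. Since $\dim X\ge2$, this set is connected, so it contains a point where $h=\delta$. △

## 3. The characterization of Ulam stability

**3.1. An Attouch-Wets convergent sequence obtained by change of variable.** We use the following form of the Hahn-Banach theorem: for each nonzero $y\in X$ there is $\ell\in X^\star$ with $\ell(y)=1$ and $\|\ell\|=1/\|y\|$.

**Lemma 2.** *Let $f\in\Gamma_b(X)$, and let $x_n,y_n\in X$ satisfy $\|x_n-y_n\|\le2$ and $\|y_n\|\ge2(n+1)$ for all $n\ge1$. Then there is a sequence $(f_n)$ in $\Gamma_b(X)$, Attouch-Wets converging to $f$, such that*
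$$\inf_X f_n=\inf_X f\quad\text{and}\quad f_n(y_n)=f(x_n)\qquad\forall n\ge1.$$

*Proof of Lemma 2:* Put $v_n=x_n-y_n$, and choose $\ell_n\in X^\star$ with $\ell_n(y_n)=1$ and $\|\ell_n\|=1/\|y_n\|$. Then $\|\ell_n\|\,\|v_n\|\le1/(n+1)$, and the formulas
$$T_nx=x+\ell_n(x)\,v_n,\qquad T_n^{-1}x=x-\frac{\ell_n(x)}{1+\ell_n(v_n)}\,v_n$$
define mutually inverse continuous linear maps satisfying
$$\|T_nx-x\|\le\frac{\|x\|}{n},\qquad \|T_n^{-1}x-x\|\le\frac{\|x\|}{n}\qquad\forall x\in X. \tag{2}$$

The function $f_n=f\circ T_n$ is convex and lower semicontinuous, and it has the same range as $f$. So it belongs to $\Gamma_b(X)$ and has the same infimum. Since $T_ny_n=x_n$, we have $f_n(y_n)=f(x_n)$.

Finally, $(x,t)\mapsto(T_nx,t)$ maps $\operatorname{epi}f_n$ into $\operatorname{epi}f$, and $(x,t)\mapsto(T_n^{-1}x,t)$ maps $\operatorname{epi}f$ into $\operatorname{epi}f_n$. By (2), $\mathrm d_\rho(f_n,f)\le\rho/n$ for every $\rho>0$. △

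**3.2. The main result.** The two lemmas give an instability criterion.

**Proposition 1.** *Let $\dim X\ge2$, $f\in\Gamma_b(X)$ and $\varepsilon>0$. If $\mathfrak A_\varepsilon(f)$ is unbounded and different from $X$, then $\mathfrak A_\varepsilon$ is not Hausdorff upper semicontinuous at $f$.*

*Proof of Proposition 1:* Let $C=\mathfrak A_\varepsilon(f)$. By Lemma 1 ii), there are points $y_n$ with $\operatorname{dist}(y_n,C)=1$ and $\|y_n\|\ge2(n+1)$. Pick $x_n\in C$ with $\|x_n-y_n\|\le2$, and take $(f_n)$ from Lemma 2. Then
$$f_n(y_n)=f(x_n)\le\inf_X f+\varepsilon=\inf_X f_n+\varepsilon .$$
Thus $y_n\in\mathfrak A_\varepsilon(f_n)$, and $e(\mathfrak A_\varepsilon(f_n),C)\ge1$ for all $n$. So (1) fails. △

**Theorem 1** (Ernst and Théra [4]). *Let $X$ be a real normed space and $f\in\Gamma_b(X)$. The following are equivalent:*

*i) for every $\varepsilon>0$, the map $\mathfrak A_\varepsilon$ is Hausdorff upper semicontinuous at $f$;*

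*ii) every sublevel set of $f$ has a bounded boundary.*

*Proof of Theorem 1: i) ⇒ ii).* Suppose that $L=\{f\le t\}$ has an unbounded boundary. Then $L$ is unbounded and $L\ne X$. Also $\dim X\ge2$, because a convex subset of a line has at most two boundary points.

Pick $p\notin L$. As $L$ is nonempty, $\inf_X f\le t<f(p)$, so there is $\varepsilon>0$ with
$$t<\inf_X f+\varepsilon<f(p).$$
The set $\mathfrak A_\varepsilon(f)$ contains $L$ and omits $p$. By Proposition 1, statement i) fails.

*ii) ⇒ i).* Fix $\varepsilon,\delta>0$ and a sequence $(f_n)$ in $\Gamma_b(X)$ that Attouch-Wets converges to $f$. Adding the same constant to all the functions, we may assume that $\inf_X f=0$. Put
$$C=\mathfrak A_\varepsilon(f)=\{f\le\varepsilon\},\qquad S=S_\delta(C).$$
We must show that $e(\mathfrak A_\varepsilon(f_n),C)\le\delta$ for large $n$.

Pick $a\in X$ with $f(a)\le\varepsilon/2$. By Lemma 1 i), $S\subset a+R\,B_X$ for some $R>0$. Choose $\lambda\in(0,1)$ so small that $\eta=\lambda\varepsilon/4$ satisfies $\eta+\lambda R<\delta$. We claim that, for large $n$,
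$$\text{the set } K_n=\{f_n\le\varepsilon+\eta\}\text{ does not meet } S. \tag{3}$$

Indeed, $S\times\{\varepsilon+\eta\}$ is bounded. So, for large $n$, each of its points that belongs to $\operatorname{epi}f_n$ is at distance less than $\eta$ from $\operatorname{epi}f$. For such $n$, a point $z\in K_n\cap S$ would therefore yield $w\in X$ with $\|w-z\|<\eta$ and $f(w)<\varepsilon+2\eta$. The point $c=(1-\lambda)w+\lambda a$ would then satisfy
$$f(c)\le(1-\lambda)(\varepsilon+2\eta)+\frac{\lambda\varepsilon}{2}\le\varepsilon+2\eta-\frac{\lambda\varepsilon}{2}=\varepsilon
\quad\text{and}\quad
\|c-z\|\le\eta+\lambda R<\delta .$$
This contradicts $\operatorname{dist}(z,C)=\delta$, and (3) follows.

Now pick $b$ with $f(b)\le\eta/2$, and note that $b\in C$. For large $n$, the point $(b,\eta/2)\in\operatorname{epi}f$ is at distance less than $\eta/2$ from $\operatorname{epi}f_n$. So there is $b_n\in X$ with
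$$\operatorname{dist}(b_n,C)<\delta\quad\text{and}\quad f_n(b_n)<\eta .$$
The second inequality shows that $K_n$ contains both $b_n$ and $\mathfrak A_\varepsilon(f_n)$.

On the convex set $K_n$, the continuous function $\operatorname{dist}(\cdot,C)$ is less than $\delta$ at $b_n$ and, by (3), never equals $\delta$. It is therefore less than $\delta$ throughout $K_n$. Hence $e(\mathfrak A_\varepsilon(f_n),C)\le\delta$ for large $n$. △
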